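# Minimax-Optimal State Representations for Conditional Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional meta-reinforcement learning uses the context of a task to choose the state representation in which its value function is fitted. When the initial state distribution changes from task to task, the available bounds on the transfer risk decay as $n^{-1/2}$ in the number of episodes and have no matching lower bound. We determine the best guarantee that can be given from three quantities: the conditional second moment of the values, the conditional mean of the initial distribution, and the variance of the returns. It is the sum of a coverage term and a noise term, and ridge regression attains it in a representation computed from two convex programs. For every choice of the three quantities and every $n$, no learner can guarantee more, up to an absolute constant and the cost of estimating one scalar. This holds even for learners that know the transition kernel and observe whole trajectories.

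## 1 Introduction

Estimating a value function can take many episodes. Meta-reinforcement learning (meta-RL) lowers this cost by sharing a state representation among tasks, so that only a linear layer is fitted on each one. In conditional meta-RL the representation also depends on a context.

Tasks with the same context may still differ both in where episodes start and in what is rewarded, and the two are often related. A delivery robot, for instance, tends to be dispatched from the parts of a building where there is work to do. This dependence is what separates the problem from regression under a fixed input distribution.

Sun, Toni and Andreopoulos [2024] bounded the transfer risk in this setting, under a diagonality assumption on the features. Let $B=R_{\max}/(1-\gamma)$, and let $W_{\max}$ bound the weights. Their optimized bound is

$$\frac{4B(W_{\max}+B)}{\sqrt n}\,\mathbb E_c\operatorname{Tr}\big[(M(c)N(c))^{1/2}\big].\tag{1}$$

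Here $N(c)$ and $M(c)$ are the conditional means of the diagonal matrix of initial probabilities and of its pseudoinverse. Their argument adapts that of Denevi et al. [2022], whose bound for an $L$-Lipschitz loss and one-hot inputs is

$$2L\,\mathbb E_c\sum_j\sqrt{\lambda_j(c)/n}.\tag{2}$$

The $\lambda_j(c)$ are the eigenvalues of $W(c)N(c)$, and $W(c)$ is the conditional second moment of the tasks' risk minimizers.

In this paper we find the optimal bound of this kind.

- Theorem 1 applies to every representation. It needs neither diagonality nor $W_{\max}$ nor $M(c)$, and for $n\ge5$ it implies the main theorem of Sun et al. [2024].
- Proposition 1 constructs a representation whose excess risk is at most $8\,\mathbb E_c\,\mathfrak r(c)$, for an explicit rate satisfying
$$\mathfrak r(c)\le3\sum_j\min\Big\{\frac{B^2}{n},\,B\sqrt{\frac{\lambda_j(c)}n}\Big\}.$$
The rate can be much smaller than this when returns have low variance.
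- Theorem 2, our main contribution, gives the matching lower bound for every pair $(W(c),N(c))$, every noise level and all learners.

## 2 Related work

**Meta-learning of representations:** The closest results are (1) and (2). Both allow the input distribution to depend on the target, and both are upper bounds of order $n^{-1/2}$. Optimal representations have been derived when all tasks share one input distribution [Sun, Narang et al., 2022, Jin et al., 2024]. In RL, Le Lan et al. [2022] prove a $1/n$ bound for a single task once $n$ exceeds a threshold set by the coherence of the features.

**Random-design regression:** Theorem 1 is a modest variant of the leave-one-out analysis of Mourtada and Rosasco [2022]; see also Zhang [2003] and Bach [2024]. Pathak et al. [2024] obtain sharp minimax rates over ellipsoids when the law of the design does not depend on the target. Srebro et al. [2010] and Shamir [2015] give worst-case rates over norm balls, in which terms of order $1/n$ and $n^{-1/2}$ both appear. To our knowledge, no earlier result identifies the minimax risk for given moments when design and target may be dependent.

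**Tools:** Without its slack variables, our coverage program is a squared factorization norm [Edmonds et al., 2020], and its dual appears in Yuen et al. [1975]. Lemma 1 is a variant of the leverage-reducing reweighting of Cohen et al. [2015]. Lemma 2 uses restricted invertibility [Bourgain and Tzafriri, 1987, Spielman and Srivastava, 2012], which Nikolov et al. [2013] applied to lower bounds in differential privacy. Hard distributions with one heavy point and many light ones go back to Ehrenfeucht et al. [1989].

## 3 Background

A task $\mathcal M$ is a finite Markov decision process with rewards in $[-R_{\max},R_{\max}]$, discount $\gamma\in[0,1)$, a policy to evaluate, and an initial distribution $\nu$. The possible initial states form the set $\mathcal S=\{1,\dots,S\}$; the process may have other states too. We write $V\in[-B,B]^S$ for the value function on $\mathcal S$, and set $N_\nu=\operatorname{diag}(\nu)$ and $\|f\|_\nu^2=f^TN_\nu f$.

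Let $\sigma\in[0,B]$ bound the standard deviation of the return given the task and the initial state. The choice $\sigma=B$ is always valid. Deterministic dynamics with a deterministic policy allow $\sigma=0$.

### 3.1 Within-task objective

The learner receives $n$ independent pairs $Z=(s_i,y_i)_{i\le n}$, where $s_i\sim\nu$ and $y_i$ is the discounted return from $s_i$. For features $\phi:\mathcal S\to\mathbb R^d$ with matrix $\Phi\in\mathbb R^{S\times d}$, we use the inner algorithm of Sun et al. [2024]:

$$A(\phi,Z)=\operatorname*{argmin}_{w}\ \frac1n\sum_{i=1}^n\big(\phi(s_i)^Tw-y_i\big)^2+\frac12\|w\|^2.\tag{3}$$

The scale of $\phi$ is free and sets the amount of regularization. Features with $\|\phi(s)\|^2\le n/2$ are equivalent to features of norm at most one with penalty $\|w\|^2/n$.

### 3.2 Unconditional meta-RL

Tasks are drawn from a distribution $p$. Let $\mathcal E_p(\phi)$ be the expected squared error of (3) on a fresh return, and let $\mathcal E_p^*$ be that of the true value function. Then

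$$\mathcal E_p(\phi)-\mathcal E_p^*=\mathbb E\,\|\Phi A(\phi,Z)-V\|_\nu^2.$$

This benchmark is at least as demanding as the best predictor in the span of $\Phi$, which Sun et al. use.

### 3.3 Conditional meta-RL

Each task now comes with a context $c\in\mathcal C$. The features $\phi(\cdot,c)$ have matrix $\Phi_c$, and the transfer risk is $\mathcal E_p(\phi,\mathcal C)$. We take $\mathcal C$ finite to avoid measurability questions; no bound depends on its size.

Put $N(c)=\mathbb E[N_\nu\mid c]$. A positive semidefinite matrix $W(c)$ with diagonal entries at most $B^2$ is a *value moment bound* if each task has a vector $\tilde V\in\mathbb R^S$ such that

$$\tilde V=V\ \text{ on }\operatorname{supp}\nu,\qquad\mathbb E[\tilde V\tilde V^T\mid c]\preceq W(c).\tag{4}$$

The first condition says exactly that $\tilde V$ minimizes the task's risk, as in (2).

One valid choice is $W(c)=\mathbb E[VV^T\mid c]$. Another is the second moment of $\tilde V=V\mathbf 1_{\operatorname{supp}\nu}$. By Cauchy–Schwarz, the latter is at most $B^2M(c)$, where $M(c)=\mathbb E[N_\nu^\dagger\mid c]$. No independence between $V$ and $\nu$ is assumed.

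## 4 The advantage of conditional meta-RL

We first bound the risk of an arbitrary representation, then choose one, and finally show that the choice is optimal. Proofs are in the appendices. Write $\operatorname{df}(\Sigma)=\operatorname{Tr}[\Sigma(I+\Sigma)^{-1}]$.

**Theorem 1.** For any conditional feature function, let $\kappa_c=\frac2n\max_s\|\phi(s,c)\|^2$. Then

$$\mathcal E_p(\phi,\mathcal C)-\mathcal E_p^*\le\mathbb E\Big[(1+\kappa_c)^2\min_w\Big(\|V-\Phi_cw\|_\nu^2+\tfrac14\|w\|^2\Big)+(1+\kappa_c)\frac{\sigma^2}{n}\operatorname{df}\big(2\Phi_c^TN(c)\Phi_c\big)\Big].$$

Appendix B derives Theorem 1 of Sun et al. [2024] from this bound for $n\ge5$.

To define the optimal rate, fix a context and drop it from the notation. Let $N_s$ be the diagonal entries of $N$. For $T\subseteq\mathcal S$, put

$$x_s=W^{1/2}e_s,\qquad\rho^2=\max_sW_{ss},\qquad N[T]=\sum_{s\in T}N_s,\qquad\Sigma_T=\sum_{s\in T}N_sx_sx_s^T.$$

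Let $\lambda_j(T)$ be the eigenvalues of $\Sigma_T$ in decreasing order. Thus $\lambda_j=\lambda_j(\mathcal S)$ are the eigenvalues of $WN$. Define

$$\Lambda_0=\min\Big\{\operatorname{Tr}H+nB^2\sum_sN_s(1-u_s)\ :\ u\in[0,1]^S,\ H\succeq u_sx_sx_s^T\ \text{for all }s\Big\},\tag{5}$$

$$\Lambda_1=\min_{T\subseteq\mathcal S}\ell(T),\qquad\ell(T)=nN[T^c]+\sum_j\min\Big\{1,\frac{\sqrt{n\lambda_j(T)}}{\sigma}\Big\},\tag{6}$$

$$\mathfrak r=\frac{\Lambda_0+\sigma^2\Lambda_1}{n}.$$

We set $\Lambda_1=0$ if $\sigma=0$. The *coverage term* $\Lambda_0$ pays for states that the sample misses. The *noise dimension* $\Lambda_1$ counts the directions in which noise has to be averaged out.

**Proposition 1.** (Best conditioning function in hindsight) For each context, let $(H^\circ,u)$ solve (5) and let $T_1$ solve (6). Put $T_0=\{s:u_s\ge\frac12\}$ and

$$H=2H^\circ+h(\Sigma_{T_1}),\qquad h(\lambda)=\min\{\sigma^2,\sigma\sqrt{n\lambda}\},\qquad\phi_p(s,c)=\sqrt{\tfrac n2}\,H^{\dagger/2}x_s\,\mathbf 1\{s\in T_0\},\tag{7}$$

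where $h$ acts on eigenvalues. For every task distribution with mean initial distributions $N(c)$ and value moment bounds $W(c)$,

$$\mathcal E_p(\phi_p,\mathcal C)-\mathcal E_p^*\le\mathbb E_c\,\frac{8\Lambda_0(c)+4\sigma^2\Lambda_1(c)}n\le8\,\mathbb E_c\,\mathfrak r(c).$$

Moreover,

$$\mathfrak r\le2\sum_j\min\Big\{\frac{\rho^2}n,B\sqrt{\frac{\lambda_j}n}\Big\}+\sum_j\min\Big\{\frac{\sigma^2}n,\sigma\sqrt{\frac{\lambda_j}n}\Big\}.\tag{8}$$

Keeping the second entry of each minimum recovers the order of (2) with $L=B$. Taking $W\preceq B^2M$ then recovers the order of (1). Keeping the first entry for the nonzero eigenvalues gives $O((\rho^2+\sigma^2)k/n)$ when $W$ has rank $k$, with no condition on coherence or sample size.

**Theorem 2.** (Optimality) There is an absolute constant $\eta_0>0$ with the following property. Fix $n\ge1$, $R_{\max}$, $\gamma$, $\sigma\in[0,B]$ and a law of the context. For each $c$, fix any diagonal $N(c)\succeq0$ of trace one and any $W(c)\succeq0$ with diagonal entries at most $B^2$.

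Then there is a task distribution with mean initial distributions $N(c)$, value moment bounds $W(c)$ and return variance at most $\sigma^2$, on which every estimator $\hat V$ based on $n$ episodes satisfies

$$\mathbb E\|\hat V-V\|_\nu^2\ \ge\ \mathbb E_c\Big[\eta_0\,\mathfrak r(c)-\frac{\rho(c)^2+\sigma^2}{n}\Big].$$

The tasks have deterministic rewards and share one transition kernel and one policy. The estimator may know the kernel, the policy, $p$, $c$ and $\nu$, and may observe the complete trajectories.

The proof gives $\eta_0=2^{-26}$, which we have not optimized. Let $\mathfrak R$ be the minimax excess risk, over all learners, for the task distributions with given $(W,N,\sigma)$. Together the two results say that

$$\boxed{\ \mathfrak R+\frac{\rho^2+\sigma^2}n\ \asymp\ \frac{\Lambda_0+\sigma^2\Lambda_1}{n}+\frac{\rho^2+\sigma^2}n\ }\tag{9}$$

with absolute constants. In particular, temporal-difference and model-based methods cannot improve on this guarantee.

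The additive term cannot simply be deleted. If $W=\rho^2\mathbf 1\mathbf 1^T$ and $\sigma=0$, one return reveals the value function on the support, although $\Lambda_0>0$.

### 4.1 Conditional vs unconditional meta-RL

Sun et al. [2024] measure the advantage of conditioning by comparing (1) with and without context. That comparison can mislead. The context-free one-hot features $\Phi=\sqrt{n/2}\,I$ already have excess risk at most

$$6B^2\,\mathbb E\sum_s\min\{\nu(s),1/n\}\le\frac{6B^2\,\mathbb E|\operatorname{supp}\nu|}{n},\tag{10}$$

whereas (1) is at least $4B^2\,\mathbb E|\operatorname{supp}\nu|/\sqrt n$. By (9), the quantities to compare are $\mathbb E_c\,\mathfrak r(W(c),N(c))$ and $\mathfrak r(\mathbb EW(c),\mathbb EN(c))$.

Our results also show when variation in $\nu$ is costly. If $\tilde V$ and $\nu$ are independent given $c$, Theorem 1 yields a representation with excess risk at most

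$$6\,\mathbb E_c\sum_j\min\{B^2/n,\lambda_j(c)\},\tag{11}$$

however much $\nu$ varies. Under dependence, a small eigenvalue can cost $B\sqrt{\lambda_j/n}$ in place of $\lambda_j$. Section 6 gives families in which no learner avoids this loss.

**Example** Let $S$ be a power of two and let $N(c)$ be uniform. Take $m$ equally likely contexts with $W(c)=\frac{\rho^2}k\sum_{j\in J_c}\chi_j\chi_j^T$. Here the $\chi_j\in\{\pm1\}^S$ are Walsh vectors and the $J_c$ are disjoint sets of size $k$. Suppose $mk\le n$ and $mk\sigma^2\le n\rho^2$.

By (13) below, the rate is of order $k(\rho^2+\sigma^2)/n$ with context and $mk(\rho^2+\sigma^2)/n$ without it. Once $k$ exceeds an absolute constant, the minimax risks of the two moment classes therefore differ by a factor of order $m$. Bound (2) shows only a factor $\sqrt m$.

## 5 Conditional meta-RL algorithm

Program (5) is semidefinite, and the search over subsets in (6) can be avoided. For $\sigma>0$ and the states with $N_s>0$, put $a_s=\sqrt{nN_s}\,x_s/\sigma$ and

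$$\Omega(v)=\sum_sv_sa_sa_s^T,\qquad\Theta(v)=2\log\det\big(I+\Omega(v)^{1/2}\big)-n\sum_sN_s\log v_s,\qquad0<v_s\le1.\tag{12}$$

> **Algorithm 1: Conditional representation**
>
> **Input:** $W(c)$, $N(c)$, $\sigma$, $B$, $n$.
>
> 1. Solve (5) for $(H^\circ,u)$.
> 2. If $\sigma>0$, minimize $\Theta$ and set $T_1=\{s:v_s=1\}$. Otherwise set $T_1=\emptyset$.
> 3. Form the features (7).
> 4. On a new task with context $c$, run (3).

The function $\Theta$ is convex in $\log v$, and step 2 returns a set with $\ell(T_1)\le3\Lambda_1$ (Lemma 1). Algorithm 1 therefore has excess risk at most $12\,\mathbb E_c\,\mathfrak r(c)$.

## 6 Examples

The rate has a closed form for homogeneous families. Suppose that $N$ is uniform and that $W$ is invariant under a transitive group of permutations of the states, such as the translations of a cycle or a torus. Then

$$\Lambda_0=\min\Big\{nB^2,\Big(\sum_j\sqrt{\lambda_j}\Big)^2\Big\},\qquad\tfrac12\min\{n,\ell(\mathcal S)\}\le\Lambda_1\le\min\{n,\ell(\mathcal S)\},\tag{13}$$

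where the second statement is for $\sigma>0$.

Take $\lambda_j\asymp B^2j^{-a}$ with $a>1$, and let $S\ge2n^{1/a}$. The table gives the resulting orders in units of $B^2$, with constants depending on $a$.

| | $a>2$ | $a=2$ | $1<a<2$ |
|---|---|---|---|
| Bound (1), full-support $\nu$ | $\ge S/\sqrt n$ | $\ge S/\sqrt n$ | $\ge S/\sqrt n$ |
| Bound (2), $L=B$ | $1/\sqrt n$ | $\log S/\sqrt n$ | $S^{1-a/2}/\sqrt n$ |
| $\mathfrak r$ for $\sigma=B$ | $n^{1/a-1}$ | $\min\{1,\log(S/\sqrt n)/\sqrt n\}$ | $\min\{1,S^{1-a/2}/\sqrt n\}$ |
| $\mathfrak r$ for $\sigma=0$ | $1/n$ | $\min\{1,\log^2S/n\}$ | $\min\{1,S^{2-a}/n\}$ |

Under independence, (11) gives $n^{1/a-1}$ for every $a>1$. Under dependence there is a threshold at $a=2$. For $a>2$ the same rate is still guaranteed. For $a\le2$, large $n$ and sufficiently many states, Theorem 2 forces a risk of order $B^2$, even when returns are noiseless.

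## 7 Conclusions

We have determined the transfer risk that can be guaranteed from the conditional moments of a task family, at every noise level, and have shown that ridge regression in an explicit representation attains it.

The result has three limits. Optimality is over the class of distributions with given moments, so a particular distribution may be easier. The moments are treated as known, as in the earlier hindsight bounds. Finally, we do not identify the sharp constant or the risk below $(\rho^2+\sigma^2)/n$.

## A Generalization bound of the within-task algorithm

We use two standard facts about positive semidefinite matrices.

**(F1)** If $H\succeq H'\succeq0$ and $z\in\operatorname{ran}H'$, then $z\in\operatorname{ran}H$ and $z^TH^\dagger z\le z^TH'^\dagger z$. The inequality follows from $z^TH^\dagger z=\sup_b(2z^Tb-b^THb)$.

**(F2)** The function $\operatorname{df}$ is increasing and concave. Its gradient is $(I+\Sigma)^{-2}\preceq I$, so $\operatorname{df}(\Sigma+\Sigma')\le\operatorname{df}(\Sigma)+\operatorname{Tr}\Sigma'$.

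**Proposition 2.** Let $s\sim\nu$, $\mathbb E[y\mid s]=V(s)$ and $\operatorname{Var}(y\mid s)\le\sigma^2$. With $\kappa=\frac2n\max_s\|\phi(s)\|^2$,

$$\mathbb E\|\Phi A(\phi,Z)-V\|_\nu^2\le(1+\kappa)^2\min_w\Big(\|V-\Phi w\|_\nu^2+\tfrac14\|w\|^2\Big)+(1+\kappa)\frac{\sigma^2}n\operatorname{df}(2\Phi^TN_\nu\Phi).$$

*Proof.* We follow the exchangeability argument of Mourtada and Rosasco [2022]. Put $\tau=n/2$ and draw an independent test state $s_{n+1}$. Let $X$ have rows $\phi(s_i)^T$ and let $v_i=V(s_i)$, for $i\le n+1$. Set $Q=X(X^TX+\tau I)^{-1}X^T$ and $q=Q_{n+1,n+1}$.

By the Sherman–Morrison formula, the prediction at $s_{n+1}$ is $\sum_{i\le n}Q_{n+1,i}\,y_i/(1-q)$, and

$$\frac1{1-q}=1+\phi(s_{n+1})^T\Big(\sum_{i\le n}\phi(s_i)\phi(s_i)^T+\tau I\Big)^{-1}\phi(s_{n+1})\le1+\kappa.$$

Given the states, the prediction has bias $-[(I-Q)v]_{n+1}/(1-q)$. Since $Q^2\preceq Q$, its variance is at most $\sigma^2(q-q^2)/(1-q)^2\le(1+\kappa)\sigma^2q$. The states are exchangeable, so the risk is at most

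$$\frac{(1+\kappa)^2\,\mathbb E\|(I-Q)v\|^2+(1+\kappa)\sigma^2\,\mathbb E\operatorname{Tr}Q}{n+1}.$$

For the first term, $(I-Q)^2=(I+XX^T/\tau)^{-2}\preceq(I+2XX^T/\tau)^{-1}$. Hence

$$\|(I-Q)v\|^2\le\min_w\big(\|v-Xw\|^2+\tfrac\tau2\|w\|^2\big).$$

Fix $w$, take expectations, and use $\tau/(2(n+1))\le\frac14$.

For the second term, let $\Sigma=\Phi^TN_\nu\Phi$. Since $\operatorname{Tr}Q=\operatorname{df}(X^TX/\tau)$, concavity gives

$$\frac{\mathbb E\operatorname{Tr}Q}{n+1}\le\operatorname{Tr}\big[\Sigma((n+1)\Sigma+\tau I)^{-1}\big]\le\frac{\operatorname{df}(2\Sigma)}n.\qquad\square$$

## B Excess risk with conditional feature function

**Proof of Theorem 1.** Average Proposition 2 over the tasks with context $c$. By concavity of $\operatorname{df}$ we may replace $N_\nu$ by $N(c)$. Then average over $c$. $\square$

**Note** We recover the theorem of Sun et al. [2024]. Assume, as they do, that $\|\phi\|\le1$ and that $\Phi_c\Phi_c^\dagger$ is diagonal. The range of $\Phi_c$ then consists of the vectors supported on some set $U$, and their excess risk equals $\mathbb E\|\Phi_cA-V\mathbf 1_U\|_\nu^2$.

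Replacing $y$ by $y\mathbf 1\{s\in U\}$ does not change (3), so our bound applies with target $V\mathbf 1_U$. Take $w=\Phi_c^\dagger v$ with $v=V\mathbf 1_{U\cap\operatorname{supp}\nu}$. Since $vv^T\preceq B^2N_\nu^\dagger$ and $\kappa_c\le2/n$, for $n\ge5$ the bound is at most

$$\mathbb E_c\Big[\frac{B^2}2\operatorname{Tr}\big((\Phi_c\Phi_c^T)^\dagger M(c)\big)+\frac{3\sigma^2}n\operatorname{Tr}\big(\Phi_c\Phi_c^TN(c)\big)\Big].$$

This is their bound with $3\sigma^2$ in place of $8(W_{\max}+B)^2$.

**The dual of (5).** Introduce multipliers $Y_s\succeq0$ for the matrix constraints, and minimize the Lagrangian over $H\succeq0$ and $u\in[0,1]^S$. Slater's condition holds, so

$$\Lambda_0=\max\Big\{\sum_s\min\{nB^2N_s,\ x_s^TY_sx_s\}\ :\ Y_s\succeq0,\ \sum_sY_s\preceq I\Big\}.\tag{14}$$

**Proof of Proposition 1.** Fix $c$. For $s\in T_0$ we have $H\succeq x_sx_s^T$. By (F1), $x_s\in\operatorname{ran}H$ and $x_s^TH^\dagger x_s\le1$. Thus $\kappa_c\le1$. The definition of $T_0$ also gives

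$$nB^2N[T_0^c]+2\operatorname{Tr}H^\circ\le2\Lambda_0.$$

*Bias.* By (4), $\tilde V\in\operatorname{ran}W$ almost surely. Hence $\theta=W^{\dagger/2}\tilde V$ satisfies $\tilde V(s)=x_s^T\theta$ and $\mathbb E\theta\theta^T\preceq I$.

Take $w=\sqrt{2/n}\,H^{1/2}\theta$. Then $\Phi w$ equals $\tilde V$ on $T_0$ and vanishes elsewhere. The first term of Theorem 1 is therefore at most

$$4\Big(B^2N[T_0^c]+\frac{\operatorname{Tr}H}{2n}\Big)\le\frac{8\Lambda_0+2\operatorname{Tr}h(\Sigma_{T_1})}n.$$

If $\sigma=0$, this proves the risk bound. Otherwise put $t_j=\sqrt{n\lambda_j(T_1)}/\sigma$, so that

$$\operatorname{Tr}h(\Sigma_{T_1})=\sigma^2\sum_j\min\{1,t_j\}\le\sigma^2\ell(T_1).$$

*Variance.* We have $2\Phi^TN\Phi=nH^{\dagger/2}\Sigma_{T_0}H^{\dagger/2}$ and $\Sigma_{T_0}\preceq\Sigma_{T_1}+\Sigma_{T_0\setminus T_1}$. By (F2),

$$\operatorname{df}(2\Phi^TN\Phi)\le\operatorname{df}\big(n\Sigma_{T_1}^{1/2}H^\dagger\Sigma_{T_1}^{1/2}\big)+nN[T_1^c].$$

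The matrices $h(\Sigma_{T_1})$ and $\Sigma_{T_1}$ have the same range. By (F1), replacing $H$ by $h(\Sigma_{T_1})$ can only increase the right side. The resulting matrix has eigenvalues $\max\{t_j,t_j^2\}$, so the right side is at most $\ell(T_1)$. The total risk is thus at most

$$\frac{8\Lambda_0+4\sigma^2\ell(T_1)}n.\tag{15}$$

This holds for any set $T_1$, and in particular for the minimizer of (6).

*Spectral bound.* Taking $T=\mathcal S$ in (6) gives the second sum in (8).

For the first sum, let $k$ be the number of indices with $B\sqrt{n\lambda_j}\ge\rho^2$. Let $\Pi$ project onto the top $k$ eigenvectors of $\Sigma_{\mathcal S}$, and put $z_s=(I-\Pi)x_s$. For $(Y_s)$ feasible in (14),

$$\min\{nB^2N_s,x_s^TY_sx_s\}\le2\rho^2\operatorname{Tr}(\Pi Y_s)+B\sqrt{2nN_s\,z_s^TY_sz_s}.$$

The first terms sum to at most $2\rho^2k$. Put $y_s=Y_sz_s/\sqrt{z_s^TY_sz_s}$, or $y_s=0$ if the denominator vanishes. Then $y_sy_s^T\preceq Y_s$, so $\sum_sy_sy_s^T\preceq I$. By duality of the trace and operator norms,

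$$\sum_s\sqrt{N_s\,z_s^TY_sz_s}=\sum_s\sqrt{N_s}\,z_s^Ty_s\le\sum_{j>k}\sqrt{\lambda_j}.$$

This proves (8). $\square$

The next lemma justifies Algorithm 1 through (15). It is also used in the lower bound.

**Lemma 1.** Let $\sigma>0$. The function $\Theta$ in (12) is convex in $\log v$ and has a minimizer $v$. Put

$$\Omega=\Omega(v),\qquad G=(\Omega+\Omega^{1/2})^\dagger,\qquad q_s=v_sa_s^TGa_s,\qquad D=\sum_sq_s.$$

Then $q_s\le nN_s$ and $D\le\Lambda_1\le\ell(\{s:v_s=1\})\le3D$.

*Proof.* States with $N_s=0$ do not affect $\ell$, so we ignore them. All terms of $\Theta$ are nonnegative, and $\Theta\to\infty$ if some $v_s\to0$. Hence a minimizer exists.

The range of $\Omega(v)$ does not depend on $v$. Restricting to this range shows that $\Theta$ is smooth, with $v_s\partial_s\Theta=q_s-nN_s$. At the minimizer, therefore, $q_s\le nN_s$, with equality whenever $v_s<1$.

Let $\omega_j$ be the eigenvalues of $\Omega^{1/2}$, so that $D=\sum_j\omega_j/(1+\omega_j)$. For $T=\{s:v_s=1\}$ we have $nN[T^c]\le D$ and $n\Sigma_T/\sigma^2\preceq\Omega$. Hence

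$$\ell(T)\le D+\sum_j\min\{1,\omega_j\}\le3D.$$

Now let $T$ be arbitrary and put $\Omega_T=\sum_{s\in T}v_sa_sa_s^T$. The square root is operator monotone, so $\Omega+\Omega^{1/2}\succeq\Omega_T+\Omega_T^{1/2}$. By (F1) and $\Omega_T\preceq n\Sigma_T/\sigma^2$,

$$\sum_{s\in T}q_s\le\operatorname{Tr}\big[\Omega_T(\Omega_T+\Omega_T^{1/2})^\dagger\big]\le\sum_j\min\Big\{1,\frac{\sqrt{n\lambda_j(T)}}\sigma\Big\}.\tag{16}$$

This inequality holds for all weights $v_s\in(0,1]$. Adding $\sum_{s\notin T}q_s\le nN[T^c]$ gives $D\le\ell(T)$, and so $D\le\Lambda_1$.

For convexity, note that the $\omega_j$ are the singular values of the matrix with rows $\sqrt{v_s}\,a_s^T$. For $k$ up to its rank, $\sum_{j\le k}\log\omega_j$ is the logarithm of the norm of its $k$-th exterior power. This is a supremum of log-sum-exp functions of $\log v$, hence convex. The function $t\mapsto\log(1+e^t)$ is increasing and convex, so weak majorization shows that $\sum_j\log(1+\omega_j)$ is convex in $\log v$. $\square$

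## C Lower bound for all learners

We first turn a family of functions peaked at single states into exact interpolants on a random set of states. We then place independent rewards on that set. Finally, we obtain the peaked functions from (14) and from Lemma 1.

A *spike system* is a family $(q_s,f_s)$, indexed by a subset of $\mathcal S$, with $q_s\in(0,1]$, $f_s\in\mathbb R^S$ and $f_s(s)>0$, such that

$$\sum_{s,t}q_sq_t\Big(\frac{f_s(t)}{f_t(t)}\Big)^2\le D:=\sum_sq_s.\tag{17}$$

We need the following case of the theorem of Spielman and Srivastava [2012], with their parameter $\epsilon=1/2$.

**Lemma.** (Restricted invertibility) Let $\Pi$ be an orthogonal projector of rank $r$ on $\mathbb R^k$. There is a set $\mathcal I$ of at least $\lfloor r/4\rfloor$ coordinates whose principal submatrix satisfies $\Pi_{\mathcal I\mathcal I}\succeq\frac r{4k}I$.

**Lemma 2.** Take a spike system with $D\ge2^{14}$ and any state $s_0$. There are a random set $\mathcal I$ of indices, not containing $s_0$, and random vectors $(g_i)_{i\in\mathcal I}$ such that:

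1. $g_i(i)=f_i(i)$, and $g_i$ vanishes on $(\mathcal I\setminus\{i\})\cup\{s_0\}$;
2. $\mathbb P(s\in\mathcal I)\le2^{-7}q_s$ and $\mathbb P(|\mathcal I|\ge2^{-11}D)\ge3/4$;
3. $\mathbb E\sum_{i\in\mathcal I}g_ig_i^T\preceq\sum_sq_sf_sf_s^T$.

*Proof.* Form a set $U$ by including each index $s$ independently with probability $2^{-7}q_s$. Put $k=|U|$ and $\mu=\mathbb Ek=2^{-7}D\ge128$. Let $F$ have columns $(f_s)_{s\in U}$, and define $K_{ts}=f_s(t)/f_t(t)$ for $s,t\in U$.

The matrix $K$ has unit diagonal, so (17) gives $\mathbb E[4\|K-I\|_F^2]\le\mu/32$. By the inequalities of Markov and Chebyshev, each of the conditions

$$4\|K-I\|_F^2\le\mu/4,\qquad k\ge3\mu/4$$

fails with probability at most $1/8$. If either fails, set $\mathcal I=\emptyset$.

Suppose both hold. A unit vector $z$ with $\|Kz\|<1/2$ has $\|(K-I)z\|>1/2$. Hence at most $\mu/4$ singular values of $K$ are below $1/2$.

Intersect the span of the other right singular vectors with $\{z:(Fz)(s_0)=0\}$, and call the result $E$. On $E$ we have $\|Kz\|\ge\|z\|/2$, and

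$$r:=\dim E\ge k-\mu/4-1\ge k/2.$$

Let $\Pi$ be the orthogonal projector onto $KE$. Restricted invertibility gives $\mathcal I\subseteq U$ with

$$\Pi_{\mathcal I\mathcal I}\succeq I/8,\qquad|\mathcal I|\ge3\mu/32-1\ge\mu/16=2^{-11}D.$$

Consider $L=\Pi_{U\mathcal I}\Pi_{\mathcal I\mathcal I}^{-1}$. Its columns lie in $KE$, its rows indexed by $\mathcal I$ form the identity, and $L^TL=\Pi_{\mathcal I\mathcal I}^{-1}\preceq8I$. Write $L=KL'$ with the columns of $L'$ in $E$. Then $\|L'\|^2\le32$.

Let the $g_i$ be the columns of $FL'$. They vanish at $s_0$, and $g_i(t)=f_t(t)L_{ti}$ for $t\in U$. This proves item 1 and shows that $s_0\notin\mathcal I$. Item 2 holds by construction. Item 3 follows from $\sum_ig_ig_i^T\preceq32FF^T$ and $\mathbb EFF^T=2^{-7}\sum_sq_sf_sf_s^T$. $\square$

**Lemma 3.** Take a spike system with $D\ge2^{14}$, numbers $\alpha\in(0,1]$ and $\beta\in(0,B]$, and positive integers $J_s$. Suppose that

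- (a) $\alpha\sum_sq_sf_sf_s^T\preceq W$;
- (b) $\beta^2\le J_sf_s(s)^2$;
- (c) $\alpha q_sJ_s\le2nN_s$ and $\sum_sq_sJ_s\le2^{14}n$;
- (d) either $\beta\le\sigma$, or all $J_s$ equal $1$.

Then there is a task distribution with the properties required in Theorem 2 for $(W,N,\sigma)$, on which every estimator has risk at least $2^{-23}\alpha\beta^2D/n$.

*Proof.* *Dynamics.* Let the number of actions be a common multiple of the $J_s$, and let the policy be uniform. Action $b$ at $s\in\mathcal S$ leads to an absorbing state $(s,b)$, which is never initial.

*A hard task.* Put $\eta=2^{-9}$. Draw $s_0$ with probabilities $N_s$, and then draw $\mathcal I$ and $(g_i)$ from Lemma 2.

By (c), the sum $\sum_{i\in\mathcal I}\eta J_i/n$ has mean at most $1/4$. If it exceeds $1$, reset $\mathcal I=\emptyset$. After this step, $|\mathcal I|\ge2^{-11}D$ with probability at least $1/2$. Give each $i\in\mathcal I$ the initial probability $\nu(i)=\eta J_i/n$, and put the remaining mass on $s_0$.

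For each $i\in\mathcal I$, split the actions into $J_i$ equal classes and draw an independent fair sign for each class. If $b$ lies in a class with sign $\epsilon$, the reward is $(1-\gamma)\beta\epsilon$, both for taking $b$ at $i$ and at the state $(i,b)$. All other rewards are zero.

The rewards are bounded by $R_{\max}$. The return from $i$ is $\beta$ times the sign of a uniformly chosen class, so its variance is at most $\sigma^2$ by (d). The value $V(i)$ is $\beta$ times the average of $J_i$ signs, and $V(s_0)=0$.

*Moments.* The vector $\tilde V=\sum_{i\in\mathcal I}V(i)g_i/f_i(i)$ agrees with $V$ on $\operatorname{supp}\nu$. Given $s_0$, $\mathcal I$ and $(g_i)$, the values $V(i)$ are independent and centered, with variances $\beta^2/J_i$. By (b), Lemma 2 and (a),

$$\mathbb E\tilde V\tilde V^T\preceq W/\alpha.$$

By (c), the mean initial distribution $\bar\nu$ of the hard task satisfies $\bar\nu(s)\le2N_s/\alpha$.

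Draw a hard task with probability $\alpha/2$. Otherwise use zero rewards, $\tilde V=0$, and the initial distribution

$$\nu(s)=\frac{N_s-\frac\alpha2\bar\nu(s)}{1-\frac\alpha2}.$$

The mixture has mean initial distribution exactly $N$ and satisfies (4).

*Risk.* On a hard task, reveal everything to the estimator except the signs. An episode reveals at most one sign, and it reveals any given sign with probability $\eta/n$. Each sign therefore remains unseen with probability at least $1-\eta$.

Given the data, the unseen signs are independent and fair. The expected conditional variance of $V(i)$ is thus at least $(1-\eta)\beta^2/J_i$. After multiplying by $\nu(i)$, each $i\in\mathcal I$ contributes at least $2^{-10}\beta^2/n$ to the risk. The total is at least

$$\frac\alpha2\cdot\frac12\cdot2^{-11}D\cdot\frac{2^{-10}\beta^2}n=\frac{2^{-23}\alpha\beta^2D}n.\qquad\square$$

**Proof of Theorem 2.** Fix a context. We show that each of

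$$L_0=\frac{2^{-23}(\Lambda_0-2^{14}\rho^2)}n,\qquad L_1=\frac{2^{-23}\sigma^2(\Lambda_1/3-2^{14})}n$$

is a lower bound for some admissible task distribution. A nonpositive bound holds for the zero-reward task with $N_\nu=N$, so in each case we assume that the bound is positive.

*Coverage term.* Let $(Y_s)$ solve (14), and put $\alpha=\min\{1,2^{-14}\Lambda_0/B^2\}$. Since $L_0>0$ and $\rho\le B$, we have $\alpha\ge\rho^2/B^2$. Define

$$q_s=\frac{\min\{nB^2N_s,\ x_s^TY_sx_s\}}{\alpha B^2},\qquad f_s=\frac{B\,W^{1/2}Y_sx_s}{x_s^TY_sx_s},$$

keeping only the indices with $q_s>0$. Then $f_s(s)=B$ and $q_s\le\rho^2/(\alpha B^2)\le1$.

The inequality $Y_sx_sx_s^TY_s\preceq(x_s^TY_sx_s)Y_s$ gives $\alpha q_sf_sf_s^T\preceq W^{1/2}Y_sW^{1/2}$. Summing over $s$ proves (a).

The diagonal entries of (a) give $\sum_sq_sf_s(t)^2\le\rho^2/\alpha\le B^2$, which proves (17). Since $\Lambda_0\le nB^2$,

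$$D=\frac{\Lambda_0}{\alpha B^2}=\max\{2^{14},\Lambda_0/B^2\}\in[2^{14},2^{14}n].$$

Conditions (b)–(d) therefore hold with $\beta=B$ and $J_s=1$. Lemma 3 gives the lower bound $2^{-23}\Lambda_0/n\ge L_0$.

*Noise term.* Take $v,\Omega,G,q_s,D$ from Lemma 1. Since $L_1>0$, we have $D\ge\Lambda_1/3>2^{14}$.

Put $y_s=\sqrt{v_s}\,Ga_s$. The nonzero eigenvalues of $\sum_sy_sy_s^T=G\Omega G$ have the form $(1+\omega_j)^{-2}$, so this matrix is at most $I$.

The symmetric matrix $\Xi_{ts}=\sqrt{v_tv_s}\,a_t^TGa_s$ has diagonal $(q_s)$, and its nonzero eigenvalues have the form $\omega_j/(1+\omega_j)$. Hence $q_s\le1$ and $\|\Xi\|_F^2\le D$.

For $q_s>0$, define $f_s=W^{1/2}y_s/\sqrt{q_s}$. Then (a) holds with $\alpha=1$. For two such indices $s,t$,

$$f_s(t)=\frac{\sigma\,\Xi_{ts}}{\sqrt{v_tnN_tq_s}},\qquad f_t(t)^2\ge\frac{\sigma^2q_t}{nN_t},\qquad\frac{f_s(t)}{f_t(t)}=\frac{\Xi_{ts}}{\sqrt{q_sq_t}}.$$

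The last identity and $\|\Xi\|_F^2\le D$ prove (17).

Take $\beta=\sigma$ and $J_s=\lceil nN_s/q_s\rceil$. Conditions (b) and (d) hold. Since $q_s\le nN_s$, we have $q_sJ_s\le2nN_s$, which gives (c). Lemma 3 yields the lower bound $2^{-23}\sigma^2D/n\ge L_1$.

*Conclusion.* In each context, use the distribution with the larger bound. All contexts can share one action set, and hence one kernel and one policy. Finally,

$$\max\{L_0,L_1\}\ge\frac{L_0+L_1}2\ge2^{-26}\,\mathfrak r-\frac{\rho^2+\sigma^2}n.$$

Averaging over $c$ completes the proof. $\square$

## D Calculations for the examples

**One-hot features.** For $\Phi=\sqrt{n/2}\,I$ we have $\kappa=1$. In Proposition 2, choose the better of $w_s=0$ and $w_s=\sqrt{2/n}\,V(s)$ at each state. The first term is then at most $4B^2\sum_s\min\{\nu(s),1/n\}$, and the second is at most $2\sigma^2\sum_s\min\{\nu(s),1/n\}$. This proves (10).

The stated lower bound on (1) follows from Cauchy–Schwarz:

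$$(M(c)_{ss}N(c)_{ss})^{1/2}\ge\mathbb P(\nu(s)>0\mid c).$$

**Independent values and initial distributions.** Take $\Phi=\sqrt{n/2}\,W^{1/2}/B$, so that $\kappa\le1$. Let $\Pi$ project onto the $k$ eigenvectors of $\Sigma_{\mathcal S}$ with $\lambda_j\ge B^2/n$. Choose $w=B\sqrt{2/n}\,\Pi\theta$, with $\theta$ as in Appendix B.

By independence, $\mathbb E\|V-\Phi w\|_\nu^2\le\sum_{j>k}\lambda_j$. Also $\mathbb E\|w\|^2\le2B^2k/n$ and $\operatorname{df}(2\Phi^TN\Phi)\le\sum_j\min\{1,n\lambda_j/B^2\}$. Theorem 1 now gives (11).

**Homogeneous families.** By transitivity, every spectral function of $W$ has constant diagonal. Put $\Gamma=\sum_j\sqrt{\lambda_j}$, so that $(W^{1/2})_{ss}=\Gamma/\sqrt S$.

The choice $Y_s=e_se_s^T$ in (14) gives $\Lambda_0\ge\min\{nB^2,\Gamma^2\}$. The reverse inequality follows from two feasible points of (5): $u=0$ with $H=0$, and $u=\mathbf 1$ with $H=\Gamma W^{1/2}/\sqrt S$.

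The sets $\emptyset$ and $\mathcal S$ give the upper bound on $\Lambda_1$. For the lower bound, apply (16) with $v=\mathbf 1$. The $q_s$ are then equal and sum to at least $\ell(\mathcal S)/2$. Hence, for every $T$,

$$\ell(T)\ge\Big(1-\frac{|T|}S\Big)n+\frac{|T|}S\cdot\frac{\ell(\mathcal S)}2,$$

which proves (13). The table follows by splitting the sums at $j=n^{1/a}$, and by using (8) to bound the coverage term when $\sigma=B$.
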